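# Exact Sublinear-Time Evaluation of Sparsely Activated Networks on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network may activate only a few hidden units and still have to inspect all of them to find out which. We ask whether this search becomes easier when sparsity is promised on the entire Euclidean ball, a promise that does not improve worst-case Rademacher complexity beyond logarithms. It does. For fixed $k$ and $\eta>0$, every width-$s$ ReLU layer in dimension $n$ with at most $k$ active units throughout the ball can be evaluated exactly, by a randomized algorithm, in time $O(n\log^2 s+s^{k/(k+1)+\eta})$ and nearly linear space. No margin, norm bound or input distribution is assumed. With $s^{1+\nu+\eta}$ additional space, the time exponent becomes $(\sqrt k-\sqrt\nu)_+^2/(k+1)$. This entire curve is optimal for mixture-of-experts routers built from a small fraction of the units, even when the experts are arbitrary. On general convex domains, a polynomial speedup for $k=1$ would refute the Orthogonal Vectors conjecture.

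**Keywords:** Activation sparsity, inference time, mixture of experts, point location, locality-sensitive filters

## 1 Introduction

Once the active units of a sparse layer are known, its output is a short sum. The ordinary forward pass finds them by computing every pre-activation. Awasthi, Dikkala, Kamath and Meka (2024) motivated their model of sparsely activated networks by the difficulty of avoiding this work.

Li, Sha, Jiang, Gao and Han (2026) made the set on which sparsity is promised a parameter of that model. Without biases, a promise on the whole ball leaves at most $2k$ nonzero units. With biases, their spherical-cap networks are as complex, up to logarithms, as networks that are sparse only on a finite set. In the worst case, the stronger promise therefore has almost no statistical value.

We ask whether it has computational value: *can a promise about inputs that are never queried make the forward pass sublinear in the width?* We show that it can, in every dimension, and we determine the best exponent that routing achieves.

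### 1.1 Model and results

Write $\sigma(z)=\max\{z,0\}$, and let $\mathbb B^n$ be the closed unit ball. Other radii reduce to this one by scaling.

**Definition 1 (Sparsity on a domain).** For $h(x)=\sum_{j=1}^s u_j\sigma(\langle w_j,x\rangle-b_j)$, put $\operatorname{Act}(x)=\{j:\langle w_j,x\rangle>b_j\}$. The network is *$k$-sparse on $\mathcal X_0$* if $|\operatorname{Act}(x)|\le k$ for all $x\in\mathcal X_0$.

Given $\operatorname{Act}(x)$, computing $h(x)$ takes $O(kn)$ operations. We count real-RAM operations, including floors, roots, logarithms and random sampling. Throughout, $s\ge2$ and

$$
\ell=\log s,\qquad \alpha=\frac1{\sqrt{k+1}},\qquad \rho_k(\nu)=\frac{(\sqrt k-\sqrt\nu)_+^2}{k+1}.
$$

Implied constants depend on $k$ and the chosen exponents, and never on $n$, $s$ or the weights.

**Theorem 2 (Exact evaluation).** Fix $k\ge1$, $\nu\ge0$ and $\eta>0$. Every network that is $k$-sparse on the unit sphere can be preprocessed in expected time $O(ns^2+s^{1+\nu+\eta})$ into a structure of expected size $O(ns+s^{1+\nu+\eta})$. For each $x\in\mathbb B^n$, a query takes expected time

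$$
O\big(n\log^2 s+s^{\rho_k(\nu)+\eta}\big).
$$

It always returns a subset of $\operatorname{Act}(x)$, and returns all of $\operatorname{Act}(x)$ with probability at least $2/3$.

For example, $1$-sparse layers take about $n+\sqrt s$ time in nearly linear space. Space about $s^{k+1}$ reduces the dependence on width to $s^\eta$. Corollary 11 makes the answer correct at all inputs simultaneously.

The algorithm groups units into overlapping experts and opens a few experts per input. To ask whether it does so optimally, we must limit what the routing rule knows. A rule with unlimited computation and access to every unit could simply name the active ones.

**Definition 3 (Routers).** A *router* is a fixed measurable rule that maps a random seed, an advice and an input $x$ to a finite set $I(x)$ of names from a countable set. The seed is independent of the network. The advice consists of at most $s$ bits and a sequence of at most $s/\log s$ hidden units with their exact parameters. These units are called *landmarks*.

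After seeing the seed and the whole network, a possibly randomized preprocessor chooses the advice and an *expert* $E_i\subseteq[s]$ for each name $i$. The *storage* is $\sum_i|E_i|$, and the *cost* at $x$ is $\sum_{i\in I(x)}(1+|E_i|)$. For each $x\in\mathbb B^n$, we require $\operatorname{Act}(x)\subseteq\bigcup_{i\in I(x)}E_i$ with probability at least $2/3$.

**Theorem 4 (The optimal routing exponent).** Fix $k\ge1$ and $\nu\ge0$, and consider all networks that are $k$-sparse on $\mathbb B^n$.

1. For every $\eta>0$, some router has expected storage $O(s^{1+\nu+\eta})$ and expected cost $O(s^{\rho_k(\nu)+\eta})$ at every input.
2. If $0\le\rho<\rho_k(\nu)$, there is a constant $C$ such that, for $s\ge C$ and $n\ge C\log s$, no router has expected storage at most $s^{1+\nu}$ and expected cost at most $s^\rho$ at every input.

**Bounded sparsity is the right regime.** For every fixed $\nu$, we have $\rho_k(\nu)\to1$ as $k\to\infty$. Routers with polynomial storage therefore save a fixed power of the width precisely when $k$ stays bounded.

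**The shape of the domain matters.** Proposition 13 shows that a polynomial speedup on arbitrary convex polytopes would refute the Orthogonal Vectors conjecture, already for $k=1$.

### 1.2 Technique overview

**Sparsity supplies a gap.** A change of variables turns the units into Euclidean balls, no $k+1$ of which share a point. Balls of equal radius with this property keep bounded overlap when inflated by any fixed factor below $\sqrt{1+1/k}$. An input may be arbitrarily close to a unit's boundary, but only boundedly many units of each size can be near misses.

**The angle determines the exponent.** Seen from any origin, all but boundedly many of these equal balls are far away. The directions of a query and of the center of a ball containing it then have inner product at least about $\alpha$. Gaussian filters detect this correlation. Centers that are correlated with the query and do not contain it are handled by splitting off cones and moving the origin.

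**Few radii matter to one query.** The radii may span an arbitrary range. A binary search on their ranks, guided by one random projection, leaves $O(\log^2s)$ scales to examine.

**Random caps are the hardest case.** Random units with threshold just above $\alpha$ are $k$-sparse on the ball. By hypercontractivity, a fixed routing rule serves only a polynomially small fraction of directions cheaply. This estimate survives a union bound over all advice.

### 1.3 Related work

Finding active units is halfspace reporting. In fixed dimension, nearly linear space gives query time about $s^{1-1/\lfloor n/2\rfloor}$ plus the output size (Matoušek, 1992). Song, Yang and Zhang (2021) apply such structures to sparse networks. Alman et al. (2022) avoid exponential preprocessing when the inputs are a known training set. Balls with bounded overlap have small separators in fixed dimension (Miller et al., 1997). In high dimension, hashing can answer exact queries at a cost that depends on the number of near misses (Arthur and Oudot, 2010). None of these results gives a dimension-independent saving in the exponent for every network and input considered here.

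The closest algorithm is the approximate near-neighbor structure of Andoni, Laarhoven, Razenshteyn and Waingarten (2017), henceforth ALRW. We take the alternation of Gaussian filters and cluster recentering from ALRW and from Andoni and Razenshteyn (2015). The ALRW tradeoff for approximation factor $c$ is $c^2\sqrt\rho+(c^2-1)\sqrt\nu\ge\sqrt{2c^2-1}$. Even for equal radii, inserting the gap $c^2=1+1/k$ gives weaker exponents than ours:

| | Time exponent at nearly linear space | Space exponent at nearly constant time |
|---|---|---|
| ALRW with $c^2=1+1/k$ | $1-1/(k+1)^2$ | $(k+1)^2$ |
| Theorem 2 | $1-1/(k+1)$ | $k+1$ |

The constant $\sqrt{1+1/k}$ is the classical zero-rate threshold for multiple packings (Blachman and Few, 1963; Alon, Bukh and Polyanskiy, 2019). Our initial buckets use the hash of Datar et al. (2004). The search over radii is in the spirit of Har-Peled, Indyk and Motwani (2012).

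The lower bound adapts the hypercontractive list-of-points bound of ALRW to freely chosen lists and network-dependent routing. Andoni and Razenshteyn (2016) earlier limited data dependence by description length. The hard networks are a lower-threshold version of the caps of Li et al.

## 2 A dimension-free speedup

We may assume that $s$ exceeds a sufficiently large constant, since otherwise all units can be tested. We may also assume $\nu\le k$.

### 2.1 From units to balls

An indexed family of open balls is *$k$-ply* if no point lies in more than $k$ of them.

**Lemma 5 (Change of variables).** Let a network be $k$-sparse on the unit sphere. Discard units that are never active on $\mathbb B^n$. After setting aside at most $2k$ more, one can assign the remaining units a $k$-ply family of balls $B_j=B(c_j,r_j)\subseteq\mathbb R^n$ such that, for $x\in\mathbb B^n$,

$$
j\in\operatorname{Act}(x)\iff q\in B_j,\qquad\text{where } q=\frac{x}{1+\sqrt{1-\|x\|^2}}.
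$$

*Proof.* We set aside the units with $b_j\le0$ and count them by the antipodal argument of Li et al. Choose a unit vector orthogonal to no nonzero $w_j$. Each such unit is active at this vector or its negative, so there are at most $2k$.

The other units have $\|w_j\|>b_j>0$. Put $c_j=w_j/b_j$ and $r_j^2=\|c_j\|^2-1$. The Poincaré-to-Klein map $\varphi(y)=2y/(1+\|y\|^2)$ sends $\mathbb R^n$ into $\mathbb B^n$ and satisfies $\varphi(q)=x$. Moreover,

$$
\|y-c_j\|^2-r_j^2=(1+\|y\|^2)\big(1-\langle c_j,\varphi(y)\rangle\big).
$$

This proves the equivalence. If $y\in B_j$, then $\varphi(y)\ne0$ and unit $j$ is also active at $\varphi(y)/\|\varphi(y)\|$. Hence the family is $k$-ply. ∎

The rest of this section solves exact point location in an arbitrary $k$-ply family.

### 2.2 The gap and the angle

**Lemma 6 (Slack in a $k$-ply family).**

1. A $k$-ply family of unit balls remains $k$-ply if its centers are mapped into any Euclidean space without decreasing their pairwise distances.
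2. For $1<\kappa<\sqrt{1+1/k}$, there is $N=N(k,\kappa)$ with the following property. In any $k$-ply family, for every point $o$ and every $r>0$, at most $N$ balls satisfy
$$r_j\ge r,\qquad \|c_j-o\|\le r_j+(\kappa-1)r.$$

*Proof.* For $k+1$ centers, apply the minimax theorem on their convex hull. With $a$ ranging over probability vectors, it gives

$$
\min_y\max_i\|y-c_i\|^2
=\max_a\Big(\sum_i a_i\|c_i\|^2-\Big\|\sum_i a_ic_i\Big\|^2\Big)
=\max_a\frac12\sum_{i,j}a_ia_j\|c_i-c_j\|^2. \tag{1}
$$

The open unit balls share a point exactly when this value is below $1$. The last expression proves part 1, which is a case of Kirszbraun's intersection property.

For part 2, take $o=0$ and $r=1$. Each ball being counted contains a unit ball whose center has norm at most $\kappa$. Replace it by that ball. Choose $\gamma>0$ with $\kappa^2k/(k+1)+\gamma<1$. Color a pair red if $\langle c_i,c_j\rangle<-\gamma$, and blue otherwise.

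A red clique of size $t$ has $0\le\|\sum_i c_i\|^2\le t\kappa^2-t(t-1)\gamma$, so $t\le1+\kappa^2/\gamma$. For a blue clique of size $k+1$, the middle expression in (1) is at most

$$
\max_a\sum_i(a_i-a_i^2)\kappa^2+\gamma\le\frac{k\kappa^2}{k+1}+\gamma<1,
$$

which contradicts the ply bound. Ramsey's theorem now bounds the number of balls. ∎

When an origin $o$ is understood, write $\hat y=(y-o)/\|y-o\|$.

**Lemma 7 (Correlation with the query).** Let $0<\beta<1$. If $\|c-o\|>\kappa$ and $\|q-c\|\le\kappa\sqrt{1-\beta^2}$, then $q\ne o$ and $\langle\hat c,\hat q\rangle\ge\beta$.

*Proof.* Put $a=\|c-o\|$ and $t=\|q-o\|$. Since $\|q-c\|^2\le(1-\beta^2)a^2$, we have $t>0$ and

$$
\langle\hat c,\hat q\rangle=\frac{a^2+t^2-\|q-c\|^2}{2at}\ge\frac{\beta^2a^2+t^2}{2at}\ge\beta. \qquad∎
$$

### 2.3 Searching one scale

**Parameters.** Fix $0<\delta<1/4$ and put

$$
\rho=\rho_k(\nu),\qquad \theta=\alpha+\sqrt{\nu(1-\alpha^2)},\qquad
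\Phi(t)=\frac{1-2t\theta+\theta^2}{1-t^2}.
$$

Completing the square in two ways gives $\Phi(\alpha)=1+\nu=\theta^2+\rho$. Choose constants in the following order:

- $\beta\in(0,\alpha)$ with $\Phi(\beta)\le\Phi(\alpha)+\delta/3$.
- $\kappa$ with $(1-\beta^2)^{-1/2}<\kappa<(1-\alpha^2)^{-1/2}=\sqrt{1+1/k}$, and $N$ from Lemma 6.
- $\varepsilon\in(0,1)$ with $1+\varepsilon\le\kappa\sqrt{1-\beta^2}$ and $2\varepsilon\theta\le\delta/3$. Put $\xi=\varepsilon^2/2$.
- $\Delta>2$ with $(1-2/\Delta)^3\ge2^{-\delta}$, and an integer $J$ with $2\Delta(1-\xi^2)^{J/2}\le\kappa$.

For standard Gaussians $Z,Z'$ with correlation $t$, define

$$
p_c=\mathbb P[Z\ge\lambda],\qquad p_q=\mathbb P[Z\ge\theta\lambda],\qquad p(t)=\mathbb P[Z\ge\lambda,\ Z'\ge\theta\lambda].
$$

By Slepian's inequality, $p$ is nondecreasing. Set

$$
M=\Big\lceil\frac2{p(\beta)}\Big\rceil,\quad
L=\Big\lceil\frac{2J}{\xi p(\varepsilon)}\Big\rceil,\quad
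T=\Big\lceil\frac{\ell}{\log(1/p_c)}\Big\rceil,\quad
H=\lceil s^{2\delta}\rceil.
$$

Note that $Mp_c,Mp_q\ge2$. Appendix A shows that a sufficiently large constant $\lambda$ gives $2p(\varepsilon)\le p_q$ and

$$
(Mp_c)^T=O(s^{\nu+\delta}),\qquad (Mp_q)^T+s\,(2Mp(\varepsilon))^T=O(s^{\rho+\delta}). \tag{2}
$$

Only $T$ and $H$ depend on $s$.

**The tree.** Let $P$ index at most $s$ unit balls of a $k$-ply family in $\mathbb R^d$, with centers within distance $2\Delta$ of a given point. Each node $v$ has a set $P_v\subseteq P$, an origin $o$ and a radius $R$, with $\|c_j-o\|\le R$ for $j\in P_v$. The root uses $P$, the given point and $R=2\Delta$.

For each depth below $T+J$, draw $L$ independent lists. Each list consists of $\lceil|P|/H\rceil$ independent uniform elements of $P$.

Edges are either *cone steps* or *filter steps*. A node is a leaf once its path has $T$ filter steps or $J$ cone steps, and its expert is then $P_v$. At any other node, proceed as follows.

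1. The node's expert is $\{j\in P_v:\|c_j-o\|\le\kappa\}$. Let $P_v'$ be the rest of $P_v$.
2. In each list for this depth, take the first entry belonging to $P'_v$, if there is one, as a *pivot*. Assign each $j\in P'_v$ to the first pivot $a$ with $\langle\hat c_j,\hat c_a\rangle\ge\xi$, if there is one. Each pivot has a cone child containing its assigned indices, with origin $o+\xi R\hat c_a$ and radius $R\sqrt{1-\xi^2}$.
3. Let $P''_v$ be the unassigned part of $P_v'$. Draw fresh standard Gaussian vectors $g_1,\dots,g_M$. The $i$th filter child contains $\{j\in P''_v:\langle g_i,\hat c_j\rangle\ge\lambda\}$ and keeps the same origin and radius.

The radius in step 2 is valid. A center at distance $t\in[0,R]$ from $o$ has squared distance at most $t^2-2\xi^2Rt+\xi^2R^2$ from the new origin. By convexity, this is at most $R^2\max\{\xi^2,1-\xi^2\}=R^2(1-\xi^2)$. In particular, $R\le\kappa$ after $J$ cone steps. By Lemma 6, every expert has at most $N$ elements, except at leaves with $T$ filter steps.

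A query $q$ starts at the root and opens the expert of each node it visits. It visits all cone children. If $q\ne o$, it also visits the filter children with $\langle g_i,\hat q\rangle\ge\theta\lambda$.

**Lemma 8 (One tree).** Each $j\in P$ with $\|q-c_j\|\le1+\varepsilon$ lies in an opened expert with probability at least $1/2$. Moreover, $\mathbb E\sum_v|P_v|=O(|P|\,\ell s^{\nu+\delta})$, and every query has expected cost $O(s^{\rho+4\delta})$.

*Proof.* **Success.** Condition on all lists. We show by induction from the leaves that, from a visited node containing $j$, the query finds $j$ with probability at least $1/2$. This is immediate if $j$ lies in the node's expert or in a cone child. Otherwise Lemma 7 gives $\langle\hat c_j,\hat q\rangle\ge\beta$. Each filter child then independently leads to success with probability at least $p(\beta)/2$. The failure probability is at most $e^{-Mp(\beta)/2}\le1/e$.

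**Storage.** The *level* of a node is its number of filter steps. Call the root and the filter children *entry nodes*. Cone children of one node have disjoint sets, which are also disjoint from $P''_v$. Thus an index lies in at most $(Mp_c)^f$ entry nodes of level $f$ in expectation. Each of these accounts for at most $J+1$ nodes of that level containing it. Sum over $f\le T$ and use (2).

**Effect of the pivots.** Fix a visited internal node with $q\ne o$ and condition on the randomness at smaller depths. Put $G=\{j\in P'_v:\langle\hat c_j,\hat q\rangle>\varepsilon\}$. We claim that

$$
\mathbb E|G\cap P''_v|\le\frac{2|P'_v|}{\xi L}+H. \tag{3}
$$

This is clear if $|P'_v|<H$. Otherwise each list independently supplies a pivot with probability at least $1-1/e>1/2$. When it exists, the pivot is uniform on $P'_v$.

Every $G'\subseteq G$ satisfies

$$
\sum_{i,j\in G'}\langle\hat c_i,\hat c_j\rangle=\Big\|\sum_{j\in G'}\hat c_j\Big\|^2\ge\varepsilon^2|G'|^2=2\xi|G'|^2.
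$$

Hence at least $\xi|G'|^2$ ordered pairs in $G'$ have inner product at least $\xi$. If $G'$ is the part of $G$ still unassigned, the next list removes at least $\xi|G'|^2/(2|P'_v|)$ of its elements in expectation.

Let $y_i$ be the expected number remaining after $i$ lists, divided by $|P'_v|$. Jensen's inequality gives $y_{i+1}\le y_i-\xi y_i^2/2$. Thus $1/y_{i+1}\ge1/y_i+\xi/2$ while these numbers are positive, and $y_L\le2/(\xi L)$. This proves (3).

**Cost.** Let $V_f$ be the expected number of visited nodes of level $f$. A query follows each filter edge with conditional probability at most $p_q$. Counting paths gives

$$
V_f\le\sum_{i=0}^J\binom{f+i}{i}L^i(Mp_q)^f=O\big(\ell^J(Mp_q)^f\big).
$$

Let $W_f$ be the expected sum of $|P_v|$ over visited entry nodes of level $f$. Over the visited internal nodes of this level, the expected sums of $|P''_v|$ and $|P'_v|$ are at most $W_f$ and $JW_f$, respectively.

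An index of $P_v''$ passes a given filter together with the query with probability at most $p(\varepsilon)$ if it is outside $G$, and at most $p_q$ otherwise. By (3) and the choice of $L$,

$$
W_{f+1}\le Mp(\varepsilon)W_f+Mp_q\Big(\frac{2JW_f}{\xi L}+HV_f\Big)
\le2Mp(\varepsilon)W_f+Mp_qHV_f.
$$

Since $W_0\le s$ and $2p(\varepsilon)\le p_q$, iteration yields

$$
W_T\le s(2Mp(\varepsilon))^T+O\big(\ell^{J+1}H(Mp_q)^T\big).
$$

The expected cost is at most $W_T+(1+N)\sum_fV_f$, which is $O(s^{\rho+4\delta})$ by (2). ∎

**Proposition 9 (One scale).** For any $k$-ply family of $m\le s$ unit balls in $\mathbb R^d$, there is a system of experts with the following properties.

1. For every $q$, each $j$ with $\|q-c_j\|\le1+\varepsilon$ lies in an opened expert with probability at least $1-1/(20k)$.
2. The expected storage is $O(ms^{\nu+3\delta})$ and the expected cost is $O(s^{\rho+5\delta})$. Up to a factor $d\ell^{O(1)}$, the first bound also covers space and construction time, and the second covers query time.
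3. The choice of experts to open depends on the family only through $O(m\ell s^{-\delta})$ landmarks and $O(\ell)$ bits per landmark.

*Proof.* A *trial* partitions space into buckets by concatenating $\lceil2\log_2s\rceil$ independent hashes

$$
y\mapsto\big\lfloor(\langle g,y\rangle+U)/\Delta\big\rfloor,
$$

where $g$ is standard Gaussian and $U$ is uniform on $[0,\Delta]$. Under one hash, points at distance at most $2$ collide with probability at least $1-2/\Delta$. Points at distance greater than $2\Delta$ collide with probability at most $\mathbb P[|Z|\le1/2]\le1/2$. The corresponding probabilities of sharing a bucket are at least $s^{-\delta}$ and at most $s^{-2}$.

A bucket with at most $H$ centers is a single expert. In any other bucket, choose one center as the root origin, drop the centers farther than $2\Delta$ from it, and build the tree on the rest. A query searches only its own bucket.

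A given center is dropped with probability at most $1/s$. By Lemma 8, one trial finds a given near center with probability at least $(s^{-\delta}-s^{-1})/2\ge s^{-\delta}/4$. Taking $\lceil4s^\delta\log(20k)\rceil$ independent trials proves part 1 and the storage and cost bounds.

For the implementation, omit empty nodes and keep the nonempty buckets in a search tree. Record each center's first position in each list, so that a node's pivots are found by scanning $P'_v$. This gives the remaining bounds in part 2.

For part 3, the landmarks are the root centers and the list entries. There are $O(m\ell/H)$ per trial. A landmark's bucket is determined by its center, and its role in that bucket takes $O(\ell)$ bits to specify. Its membership in a node is determined by its center, the earlier pivots and the Gaussian vectors. By induction on depth, the landmarks and the seed therefore determine all pivots and origins.

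The seed supplies the hashes and one Gaussian vector for each trial and filter-edge address. Different buckets may share these vectors, because the analysis uses no independence between their trees. The router need not know which nodes are empty, since Lemma 8 counts visits to empty nodes too. ∎

### 2.4 Searching all scales

Return to the balls of Lemma 5. Fix an integer $D\ge k$. Draw a standard Gaussian $g_0\in\mathbb R^n$ and put $\pi(y)=\langle g_0,y\rangle$.

Build a binary tree on the balls. A set of at most $2D$ balls is a leaf and forms one expert. Split a larger set as evenly as possible into the balls $P^-$ of smaller radius and the balls $P^+$ of larger radius. Let $r$ be the largest radius in $P^-$.

Sort $P^-$ by $\pi(c_j)$ and *mark* positions $1,1+D,1+2D,\dots$. At most $k$ centers coincide, so the marks almost surely have distinct projections. The expert $E_a$ of a mark $a$ contains

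- the elements of $P^-$ within $D$ positions of $a$, and
- the elements $j\in P^+$ with $\|c_j-c_a\|\le r_j+(\kappa-1)r$.

Lemma 6 gives $|E_a|\le2D+1+N$.

At an internal node, a query finds the mark $a$ minimizing $|\pi(c_a-q)|$ and opens $E_a$. If $\|q-c_a\|\le(\kappa-1)r$, it continues into $P^-$. Otherwise it *records* the interval

$$
\Big[\frac{(\kappa-1)r}{400s^2},\ r\Big]
$$

and continues into $P^+$. At a leaf, it opens the leaf's expert.

**Lemma 10 (Few relevant radii).** For each $q$, with probability at least $9/10$, every ball containing $q$ either lies in an opened expert or has its radius in a recorded interval.

*Proof.* We have $\mathbb P[|Z|<t]\le t$ and $\mathbb P[|Z|>1/t]\le t$. Hence, with probability at least $9/10$, all centers satisfy

$$
\frac{\|c_j-q\|}{20s}\le|\pi(c_j-q)|\le20s\|c_j-q\|. \tag{4}
$$

Assume (4), and let $q\in B_j$. Unless $j$ reaches the query's leaf, consider the node where their paths separate.

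If the query enters $P^-$, then $j\in P^+$ and $\|c_j-c_a\|\le r_j+(\kappa-1)r$. Thus $j\in E_a$.

Suppose instead that the query enters $P^+$ and $j\in P^-\setminus E_a$. Some other mark $a'$ lies between $a$ and $j$ in the sorted order. Since $a$ is the nearest mark, $\pi(q)$ and $\pi(c_a)$ are on the same side of $\pi(c_{a'})$. Therefore

$$
|\pi(c_j-q)|\ge|\pi(c_{a'}-q)|\ge|\pi(c_a-q)|.
$$

By (4),

$$
r\ge r_j>\|c_j-q\|\ge\frac{\|c_a-q\|}{400s^2}>\frac{(\kappa-1)r}{400s^2}. \qquad∎
$$

### 2.5 Proof of Theorem 2 and of Theorem 4(1)

Take $\delta<\min\{1/4,\eta/6\}$ and $\tau=\sqrt{1+\varepsilon}$. Class $i\in\mathbb Z$ consists of the balls with $r_j\in[\tau^i,\tau^{i+1})$.

**The data structure.** The Johnson–Lindenstrauss lemma gives a scaled Gaussian map $\Pi:\mathbb R^n\to\mathbb R^d$, with $d=O(\ell)$, such that each fixed $z$ satisfies

$$
\|z\|\le\|\Pi z\|\le\tau\|z\|
$$

with probability at least $1-s^{-3}$. Check whether $\Pi$ decreases a distance between centers. If it does, leave all class structures empty. Otherwise, by Lemma 6(1), the unit balls centered at $\tau^{-i}\Pi c_j$ for $j$ in class $i$ are $k$-ply. Apply Proposition 9 to each nonempty class. Independently, build the binary tree with $D=k$.

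Given $x$, compute $q$ and $\Pi q$. Test exactly the units set aside in Lemma 5 and those in the experts opened by the binary search. Then query, at $\tau^{-i}\Pi q$, every class $i$ whose radius range meets a recorded interval. From the experts opened in that class, retain the distinct indices with

$$
\|\Pi q-\Pi c_j\|\le(1+\varepsilon)\tau^i.
$$

There are at most $N$ of them by Lemma 6(2). Test these exactly as well, and report the units that pass.

Every reported unit is active. Conversely, if $q\in B_j$ and $\Pi$ stretches $q-c_j$ by at most $\tau$, then $j$ satisfies the last display. By Proposition 9 and Lemma 10, the probability of missing an active unit is at most

$$
\frac1{10}+\frac{s^2+k}{s^3}+\frac{k}{20k}<\frac13.
$$

The search records $O(\ell)$ intervals, each meeting $O(\ell)$ classes. These classes are chosen independently of their structures. All work in dimension $n$ takes $O(n\ell^2)$ time, and the rest takes expected time $\ell^{O(1)}s^{\rho+5\delta}$. The binary tree has size $O(s\ell)$. Building it and checking $\Pi$ take $O(ns^2)$ time. Summing Proposition 9 over the classes proves Theorem 2.

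**The router.** Use the same construction with $\Pi$ the identity and $D=\lceil s^\delta\rceil$. The units set aside form an expert that is always opened. The binary search depends only on the number of balls, the marks, and the ball defining $r$ at each node. This adds $O(s\ell/D)$ landmarks to those of Proposition 9.

A landmark's class is determined by its parameters. The advice therefore consists of $O(s^{1-\delta}\ell)$ units and $O(s^{1-\delta}\ell^2)$ bits, as Definition 3 permits for large $s$. The binary search costs $O(\ell s^\delta)$, and the other estimates are unchanged. ∎

**Corollary 11 (All inputs at once).** With probability at least $0.99$, a collection of $O(n\log s)$ independent copies of the structure in Theorem 2 evaluates the network exactly at every $x\in\mathbb B^n$, in worst-case time

$$
O\big(n\log s\,(n\log^2s+s^{\rho_k(\nu)+\eta})\big).
$$

*Proof.* Stop each copy after six times its expected-time bound and take the union of the reports. For each $q\in\mathbb B^n$, the set $\Omega_q$ of random choices for which one stopped copy succeeds has probability at least $1/2$.

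For fixed random choices, the execution and its success are determined by the signs of $s^{O(1)}$ polynomials in $q$ of degree at most two. These describe the ball tests, the distance tests, the comparisons with marks and stored buckets, and the filters.

Any $K\ge n$ such polynomials have at most $(CK/n)^n$ sign patterns (Pollack and Roy, 1993). If the sets $\Omega_q$ shatter $t\ge n$ choices, then $2^t\le(Cts^{O(1)}/n)^n$, so $t=O(n\log s)$. By the net theorem (Haussler and Welzl, 1987), $O(V+1)$ independent samples meet every set of probability at least $1/2$ in a family of VC dimension $V$, with probability at least $0.99$. ∎

## 3 A matching lower bound for routers

Let $0\le\rho<\rho_k(\nu)$, so that $\sqrt\rho+\alpha\sqrt\nu<\sqrt{1-\alpha^2}$. In this section, choose new constants $\alpha<b<\beta<1$ with

$$
\sqrt\rho+\beta\sqrt\nu<\sqrt{1-\beta^2}. \tag{5}
$$

Let $Q=\{\pm n^{-1/2}\}^n$ with the uniform measure. A *noisy copy* of $w\in Q$ flips each coordinate independently with probability $(1-\beta)/2$. For a fixed routing map $I$, put

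$$
\mu_i=\mathbb P_{x\sim Q}[i\in I(x)],\qquad
f_i(w)=\mathbb P[i\in I(x)]\quad\text{for $x$ a noisy copy of $w$}.
$$

Call $w$ *cheap* for $I$ if some set $A$ of names satisfies

$$
|A|\le192s^\nu,\qquad \sum_{i\in A}\mu_i\le192s^{\rho-1},\qquad \sum_{i\in A}f_i(w)\ge\frac1{10}. \tag{6}
$$

This definition does not involve the experts.

**Lemma 12 (Few directions are cheap).** There is $c>0$ such that, for all large $s$ and every $I$ with $\sum_i\mu_i\le12s^\rho$, at most an $s^{-c}$ fraction of $Q$ is cheap.

*Proof.* The infimum over $z>0$ of $\rho(1+1/z)+\beta^2\nu(1+z)$ is $(\sqrt\rho+\beta\sqrt\nu)^2$. By (5), some $z>0$ makes this expression smaller than $1-\beta^2$. Put $p=1+\beta^2z$ and $t=1+z$. Multiplying that inequality by $z/(1+z)$ gives

$$
\chi:=1-p/t-\rho-(p-1)\nu>0.
$$

The Bonami–Beckner inequality states that the noise operator with correlation $\beta$ is a contraction from $L^p$ to $L^t$ when $p-1=\beta^2(t-1)$ (O'Donnell, 2014). Thus $\mathbb Ef_i^t\le\mu_i^{t/p}$. Omit names with $\mu_i=0$, for which $f_i=0$, and set

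$$
F(w)=\sum_i f_i(w)^t\mu_i^{1-t/p}.
$$

Then $\mathbb EF\le\sum_i\mu_i\le12s^\rho$. For cheap $w$, Hölder's inequality with three factors gives

$$
\frac1{10}\le\sum_{i\in A}f_i(w)\le F(w)^{1/t}\Big(\sum_{i\in A}\mu_i\Big)^{1/p-1/t}|A|^{1-1/p}.
$$

By (6) and Markov's inequality, the fraction of cheap points is

$$
O\big(s^{\rho+(\rho-1)(t/p-1)+\nu t(1-1/p)}\big)=O(s^{-t\chi/p}). \qquad∎
$$

### 3.1 Proof of Theorem 4(2)

**The network.** Draw $w_1,\dots,w_s$ independently from $Q$, and set every bias to $b$ and every outer weight to $1$. Choose $\gamma>0$ with $1+k\gamma\le(k+1)b^2$. Call the draw *good* if $\langle w_i,w_j\rangle\le\gamma$ for all $i\ne j$. For $n\ge6\gamma^{-2}\log s$, Hoeffding's inequality shows that this has probability at least $1-1/s$.

A good network is $k$-sparse on $\mathbb B^n$. Indeed, if a set $S$ of $k+1$ units were active at one point of the ball, then

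$$
(k+1)b<\Big\|\sum_{j\in S}w_j\Big\|\le\sqrt{(k+1)(1+k\gamma)}\le(k+1)b.
$$

**An efficient router makes many units cheap.** Suppose a router has the stated storage and cost. Fix a good network. Given the seed and the preprocessing, let $a_j$ be the probability that $j$ lies in an expert opened by a noisy copy of $w_j$. Such a copy activates $j$ with probability at least $1-e^{-(\beta-b)^2n/2}$. Hence $\mathbb Ea_j\ge3/5$ for large $s$.

The fraction of indices with $a_j\ge1/10$ therefore has expectation at least $1/2$. It is at least $1/4$ with probability at least $1/3$. By Markov's inequality, with probability at least $1/3-2/12=1/6$ this event occurs together with

$$
\sum_i\mu_i(1+|E_i|)\le12s^\rho,\qquad \sum_i|E_i|\le12s^{1+\nu}.
$$

On this joint event, take $A_j=\{i:j\in E_i\}$. Each of the first two conditions in (6) fails for at most $s/16$ indices. Also $\sum_{i\in A_j}f_i(w_j)\ge a_j$.

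Averaging over the network, we find that with probability at least $(1-1/s)/6$, some advice produces a map $I$ such that

$$
\sum_i\mu_i\le12s^\rho\quad\text{and at least $s/8$ of the $w_j$ are cheap for $I$}. \tag{7}
$$

**No advice can do this.** Fix the seed, the sequence of landmark indices and the bit string. Condition on the landmark weights. The map $I$ is now fixed, while the other weights are still independent and uniform. For large $s$, (7) requires at least $s/10$ of these other weights to be cheap. By Lemma 12, its probability is at most $2^ss^{-cs/10}$.

There are at most $(s+1)^{s/\log s}2^{s+1}=e^{O(s)}$ choices of indices and bits. A union bound shows that the probability that (7) holds for some advice tends to zero. This is a contradiction. ∎

## 4 Is a convex domain enough?

The Orthogonal Vectors problem asks whether two sets of $m$ vectors in $\{0,1\}^n$ contain an orthogonal pair, one vector from each set. The Orthogonal Vectors conjecture excludes randomized time $m^{2-\Omega(1)}$ for $n=\lceil\log^2m\rceil$. It follows from the randomized Strong Exponential Time Hypothesis by the reduction of Williams (2005).

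**Proposition 13 (Hardness on polytopes).** Let $C\ge1$ and $0<\delta\le1$. Suppose an algorithm receives a nonempty polytope $\mathcal X_0\subseteq[0,1]^n$, given by $O(s^2+n)$ inequalities, and a network that is $1$-sparse on it. Suppose it preprocesses in time $O((ns)^C)$ and, for each $x\in\mathcal X_0$, reports $\operatorname{Act}(x)$ with probability at least $2/3$ in time $O(n^Cs^{1-\delta})$. Then Orthogonal Vectors in polylogarithmic dimension can be solved in randomized time $m^{2-\delta/(2C)+o(1)}$.

*Proof.* We use the standard splitting and isolation steps. Assume that no vector is zero, since that case is trivial. Split the first set into blocks of size at most $s=\lceil m^{1/(2C)}\rceil$. For each block and each integer $1\le i\le\log_2(4s)$, keep every vector independently with probability $2^{-i}$. For the resulting set $A$, define

$$
h(x)=\sum_{a\in A}\sigma\big(\tfrac12-\langle a,x\rangle\big),\qquad
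\mathcal X_0=\{x\in[0,1]^n:\langle a+a',x\rangle\ge1\text{ for distinct }a,a'\in A\}.
$$

Pad the network with inactive units to width $s$. The polytope contains the all-ones vector, and no two units are active together on it. If a Boolean $x$ is orthogonal to exactly one $a\in A$, then $x\in\mathcal X_0$ and $x$ activates that unit.

Preprocess every such network and query it on every vector of the second set. Enforce the time limit and verify any reported pair, so that queries outside $\mathcal X_0$ cause no error.

If $x$ has $t\ge1$ orthogonal partners in a block, take $i$ with $2t\le2^i<4t$. Exactly one partner is kept with probability $t2^{-i}(1-2^{-i})^{t-1}\ge1/8$. A constant number of repetitions therefore suffices. The total time is

$$
m^{o(1)}\,\frac ms\,\big(s^C+ms^{1-\delta}\big)\le m^{2-\delta/(2C)+o(1)}. \qquad∎
$$

## 5 Limitations and open questions

The results concern exponents for fixed $k$. The constants from Ramsey's theorem and the cone steps are very large, and we make no claim of a practical speedup. The algorithm relies on the sparsity promise and does not verify it.

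Theorem 4 is exact for the routers of Definition 3. Its lower bound does not apply to general data structures, or to routing rules that store more information about the network. Such methods might improve the exponent in Theorem 2.

Between the ball and arbitrary polytopes lie the $\ell_p$ balls, and Awasthi et al. work on the Boolean cube. Lemmas 5 and 6 use Euclidean geometry, so the routing exponents of these domains remain open.

## Appendix A. The Gaussian filter estimates

We prove (2). Let $\lambda\to\infty$ with $\beta,\varepsilon,\theta$ fixed, and put $\Lambda=\log(1/p_c)$. The Gaussian tail estimate gives

$$
\Lambda=(1+o(1))\lambda^2/2,\qquad \log(1/p_q)=(\theta^2+o(1))\Lambda.
$$

On $[\lambda,\lambda+1]\times[\theta\lambda,\theta\lambda+1]$, the bivariate Gaussian density with correlation $\beta$ is at least $\exp(-\Phi(\beta)\lambda^2/2-O(\lambda))$. Hence $\log M\le(\Phi(\beta)+o(1))\Lambda$.

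At correlation $\varepsilon$, the variable $Z+\theta Z'$ has variance $1+\theta^2+2\varepsilon\theta$. Thus

$$
p(\varepsilon)\le\exp\Big(-\frac{(1+\theta^2)^2\lambda^2}{2(1+\theta^2+2\varepsilon\theta)}\Big)
\le\exp\Big(-\frac{(1+\theta^2-2\varepsilon\theta)\lambda^2}{2}\Big).
$$

Since $2\varepsilon\theta<1$, this gives $2p(\varepsilon)\le p_q$ for large $\lambda$. The identity $\Phi(\alpha)=1+\nu=\theta^2+\rho$ and the choices of $\beta$ and $\varepsilon$ also give

$$
\frac{\log(Mp_c)}\Lambda\le\nu+\frac\delta3+o(1),\qquad
\frac{\log(Mp_q)}\Lambda\le\rho+\frac\delta3+o(1),
$$

$$
1+\frac{\log(2Mp(\varepsilon))}\Lambda\le\rho+\frac{2\delta}3+o(1).
$$

Fix $\lambda$ so that each $o(1)$ is at most $\delta/3$. Since $T=\lceil\ell/\Lambda\rceil$, every constant $X>0$ satisfies $X^T=O(s^{(\log X)/\Lambda})$. Applying this to $Mp_c$, $Mp_q$ and $2Mp(\varepsilon)$ proves (2). ∎
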